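# Near-minimax estimation via greedy recursive partitioning in one dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A function of one variable is to be estimated from $n$ noisy, equispaced samples. We grow the greedy regression tree of CART to full depth, fitting polynomials of degree less than $k$, with no constraint on balance or leaf size. At each design point we then undo splits, from the leaf upward, until a significant one is met. For sub-Gaussian noise of known scale, and with no assumption on the function, this estimator mimics two oracles. It matches the best local bandwidth at all design points at once, and it matches the best free-knot piecewise polynomial in mean squared error. Both statements hold up to constants and a factor $\log n$ in the variance. In white noise the estimator is therefore within logarithmic factors of minimax, in every $L^s$ norm, over Besov and Triebel balls with $1/p<\alpha<k$, and it attains their exact minimax rate in sup norm. Over bounded variation it beats every linear method in $L^2$ by a power of $n$. The deletion rule matters: with constant fits, forward stopping at the same threshold loses a power of $n$ in $L^2$, and every pruned subtree loses a power of $n$ in sup norm. The dimension matters too: in the plane the method with constant fits loses a power of $n$ on Lipschitz functions.

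**Contents**

1. Introduction
2. Trees and polynomials
3. Two consequences of greedy splitting
4. The tree finds the ideal bandwidth
5. The tree matches the ideal partition
6. Rates over Besov and Triebel classes
7. Stopping and subtree pruning are not minimax
8. Two dimensions are different
9. Discussion

Appendix

## 1. Introduction

Consider observations
$$y_i=f(t_i)+\xi_i,\qquad t_i=i/n,\quad i=1,\dots,n,\tag{1}$$
where $n\ge2$ and, for a known $\sigma>0$,
$$E\exp\langle a,\xi\rangle\le \exp(\sigma^2\|a\|^2/2)\qquad\text{for all }a\in\mathbb R^n.\tag{2}$$
The main case is *white noise*, with $\xi_i$ independent $N(0,\sigma^2)$. We judge an estimator by the maximum of $E\|\hat f-f\|_{L^s}^2$ over a class $\mathcal F$.

Donoho and Johnstone (1998), hereafter [DJ98], showed that wavelet shrinkage attains the $L^2$ minimax rate over Besov and Triebel balls, and that linear methods cannot when $p<2$. For bounded variation and the bump algebra, the two rates are $n^{-2/3}$ and $n^{-1/2}$. In their Section 9 they compared thresholding with the CART strategy of overfitting a partition and then deleting insignificant terms [Breiman, Friedman, Olshen and Stone (1984)]. They suggested that this strategy might also have a minimax theory.

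Such a theory now exists for dyadic and globally optimized trees. The trees used in practice are *greedy*: each node is cut where the residual sum of squares falls most. Two features make them hard to analyze.

1. *End cuts.* On pure noise the best cut tends to lie near an end of the node. The tree is unbalanced, and tiny nodes appear close to the root.
2. *Blind spots.* A narrow peak or a fast oscillation in the middle of a node may carry much energy while no single cut reveals it. The tree then follows the noise.

Existing rate results for greedy trees are either logarithmic in $n$ or impose conditions beyond smoothness; see Section 9.2. We leave the growing rule alone and assume nothing about the shape of $f$. Our estimator has three steps.

1. Grow the greedy tree down to single points, fitting polynomials of degree less than $k$. For $k=1$ this is the CART tree.
2. Call a split *significant* if it lowers the residual sum of squares by more than $\tau^2$.
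3. To estimate $f(t_i)$, start at the leaf $\{i\}$ and undo splits until the next one is significant or the root is reached. Report the least-squares fit on the node reached.

The default threshold is
$$\tau_n=2\sigma\big(\sqrt k+\sqrt{6\log n}\big).$$
We extend the estimate to $[0,1]$ by making it constant on each $(t_{i-1},t_i]$. Besov and Triebel balls are defined by wavelet coefficients, as in [DJ98].

**Theorem 1.** *Assume (1) and (2), and take $\tau=\tau_n$. Let $\mathcal F$ be one of the following:*

- *a ball of $B^\alpha_{p,q}$ or $F^\alpha_{p,q}$, with $1\le p,q\le\infty$ and $1/p<\alpha<k$;*
- *a ball of bounded variation or of the bump algebra, with any $k\ge1$; in this case put $\alpha=p=1$.*

*Then for $1\le s\le\infty$,*
$$\sup_{f\in\mathcal F}E\|\hat f-f\|_{L^s}^2\le C\Big(\frac{\log n}{n}\Big)^{r},\qquad r=\min\Big\{\frac{2\alpha}{2\alpha+1},\ \frac{2(\alpha-1/p+1/s)}{2(\alpha-1/p)+1}\Big\},$$
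*with an extra factor $(\log n)^{2/s}$ if $s=(2\alpha+1)p<\infty$. The constant depends on $\mathcal F,\sigma,k$ and $s$.*

In white noise, the minimax risk over these Besov and Triebel balls is at least $cn^{-r}$. It is at least $c(\log n/n)^r$ if $s>(2\alpha+1)p$ or $s=\infty$. See Stone (1982), Nemirovskii (1985), Donoho, Johnstone, Kerkyacharian and Picard (1995), and Lepski, Mammen and Spokoiny (1997).

**Corollary 1.** *In white noise, one estimator is within logarithmic factors of minimax for all the Besov and Triebel balls and all the losses of Theorem 1. On these balls it attains the minimax rate if $s>(2\alpha+1)p$ or $s=\infty$. With the ordinary CART tree, its squared $L^2$ risk over bounded variation is $O((\log n/n)^{2/3})$.*

These rates come from a bound that holds for each $f$ separately. Theorem 2 compares the estimator with the best local bandwidth at every point. Theorem 3, a second bound of this kind, compares it with the best of all $2^{n-1}$ partitions.

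The explanation is that a greedy split says something about all the splits that were not chosen. If it is insignificant, the node's fit is adequate near both of its ends. If it is significant and cuts off a short segment, $f$ must be rough at that scale, since otherwise a longer segment would have been cut. Neither statement refers to depth or balance.

Sections 2 and 3 make this precise. Sections 4 and 5 prove the two oracle inequalities, and Section 6 proves Theorem 1. Section 7 shows that the customary ways of limiting a tree cannot replace step 3. Section 8 shows that the result is one-dimensional. Section 9 discusses what remains open and earlier work.

## 2. Trees and polynomials

An *interval* is a set of consecutive integers in $\{1,\dots,n\}$, and a *polynomial* has degree less than $k$. We identify $f$ with the vector $(f(t_i))$ and write $\|x\|_S^2=\sum_{i\in S}x_i^2$. In Sections 2–5, constants $C$ depend only on $k$.

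Let $P_I$ be the orthogonal projection onto vectors that are polynomial on $I$ and zero elsewhere. An *end segment* of $I$ is a nonempty proper subinterval containing an endpoint of $I$. For an end segment $S$, put
$$Q_{I,S}=P_S+P_{I\setminus S}-P_I,\qquad \Gamma_I(x)=\max_S\|Q_{I,S}x\|.$$
Then $Q_{I,S}$ is an orthogonal projection, and $\|Q_{I,S}y\|^2$ is the fall in the residual sum of squares. For singletons put $\Gamma_I=0$.

The *greedy tree* has root $\{1,\dots,n\}$. Each node $I$ with $|I|\ge2$ is split into $S$ and $I\setminus S$, where $S$ attains $\Gamma_I(y)$. Ties are broken by any fixed rule. Write $Q_I$ for the chosen projection. The $Q_I$ are mutually orthogonal, and for each node $T$,
$$x=P_Tx+\sum_{I\subset T}Q_Ix\qquad\text{on }T.\tag{3}$$

Fix $\tau\ge\tau_n$. An internal node is *significant* if $\Gamma_I(y)>\tau$, and *insignificant* otherwise. A *cell* is the root or a child of a significant node. If $T(i)$ is the smallest cell containing $i$, the estimator is
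$$\hat f_i=(P_{T(i)}y)_i.\tag{4}$$
Every internal node $I$ with $i\in I\subset T(i)$ is insignificant.

We need two properties of polynomials $u$, verified in the Appendix. There is a constant $c_k\ge1$ such that:

**[P1]** $\max_T u^2\le c_k\|u\|_T^2/|T|$ for each interval $T$.

**[P2]** $\|u\|_T^2\le c_k\|u\|_S^2$ for intervals $S\subset T$ with $|S|\ge\max(k,|T|/3)$.

We fix the integer $M=\lceil100c_k\rceil$.

Under (2), a projection $P$ of rank at most $k$ satisfies
$$\Pr\{\|P\xi\|>\sigma(\sqrt k+\sqrt{2x})\}\le e^{-x},\qquad x>0\tag{5}$$
[Hsu, Kakade and Zhang (2012)]. Let $\nu=\max_I\|P_I\xi\|$, the maximum being over all intervals, and let $\Omega=\{\nu\le\tau/2\}$. There are at most $n^2$ intervals, so $\Pr\{\nu>\tau/2+\sigma\sqrt{2x}\}\le e^{-x}/n$ for $x\ge0$. Hence
$$\Pr(\Omega^c)\le 1/n,\qquad E[\nu^2;\Omega^c]\le C\tau^2/n.\tag{6}$$
Since $\|Q_{I,S}x\|^2\le\|P_Sx\|^2+\|P_{I\setminus S}x\|^2$, we also have
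$$\Gamma_I(\xi)\le\tau/\sqrt2\qquad\text{for all } I,\text{ on }\Omega.\tag{7}$$

## 3. Two consequences of greedy splitting

The results of this section are deterministic.

### 3.1. Insignificant splits change the fit little

**Lemma 1.** *Let $x\in\mathbb R^n$ and $z=x-P_Ix$.*

(i) *If $S$ is an end segment of $I$, then $\|P_Sz\|\le\Gamma_I(x)$.*

(ii) *If $T\subset I$ is an interval, and either $|T|\ge|I|/3$ or $|I|<3k$, then $\|P_Tz\|\le C\,\Gamma_I(x)$.*

*Proof.* Part (i) follows from the orthogonal decomposition
$$Q_{I,S}x=P_Sz+P_{I\setminus S}z.\tag{8}$$

For (ii), suppose first that $|I|\ge3k$. Let $L$ and $R$ be the components of $I\setminus T$, possibly empty, and let $u$ be the polynomial equal to $P_Tz$ on $T$. Since $z$ is orthogonal to $u$ on $I$, part (i) and [P2] give
$$\|u\|_T^2=-\langle z,u\rangle_L-\langle z,u\rangle_R\le2\Gamma_I(x)\|u\|_I\le2\sqrt{c_k}\,\Gamma_I(x)\|u\|_T.$$

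Now suppose $|I|<3k$. By (i), the sum of $z$ over any initial segment of $I$ is at most $|I|^{1/2}\Gamma_I(x)$ in absolute value. Each coordinate is a difference of two such sums, so $\|z\|_I\le6k\,\Gamma_I(x)$. ∎

The next bound does not depend on the length of the path.

**Lemma 2.** *Let $I_0\supset\dots\supset I_m$ be consecutive nodes containing $i$, with $I_0,\dots,I_{m-1}$ insignificant. Then*
$$|(P_{I_0}y)_i-(P_{I_m}y)_i|\le C\tau|I_m|^{-1/2}.$$

*Proof.* Group the nodes by the value of $\lfloor\log_2|I_l|\rfloor$. If $I\ne I'$ are the first and last nodes of a group, Lemma 1(ii) gives $\|P_{I'}y-P_Iy\|_{I'}\le C\tau$. If $I$ ends one group and $I'$ begins the next, Lemma 1(i) gives the same bound. In either case, by [P1], the fitted value at $i$ changes by at most $C\tau|I'|^{-1/2}$. There are at most two such changes for each dyadic size, and they sum geometrically. ∎

Taking $I_0=T(i)$ and $I_m=\{i\}$ gives $|\hat f_i-f_i|\le C\tau+\nu$ for every outcome. By (6),
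$$E\big[\max_i|\hat f_i-f_i|^2;\ \Omega^c\big]\le C\tau^2/n.\tag{9}$$

### 3.2. Significant end cuts require local roughness

**Lemma 3.** *Let $S$ be a child of the node $I$, with $M|S|<|I|$. Let $S'$ be the end segment of $I$ of length $M|S|$ that contains $S$. For every polynomial $u$,*
$$8\,\Gamma_I(y)\le9\|P_S(y-u)\|+\|P_{S'}(y-u)\|.$$

The right side involves only the data in $S'$, however large $I$ may be.

*Proof.* Put $g=\Gamma_I(y)$, $z=y-P_Iy$ and $R=I\setminus S$. By [P1], every polynomial $v$ satisfies
$$\|v\|_S\le\|v\|_{S'}/10,\qquad\text{and hence}\qquad\|v\|_S^2\le\|v\|_R^2/99.$$
Take $v$ equal to $P_Rz$ on $R$. Then $\|v\|_R^2=-\langle z,v\rangle_S\le\|P_Sz\|\,\|v\|_S$, so $\|P_Rz\|^2\le\|P_Sz\|^2/99$. The split at $S$ attains $g$, so (8) yields $\|P_Sz\|\ge0.99\,g$.

The split at $S'$ was also available, so $\|P_{S'}z\|\le g$. The polynomial $u-P_Iy$ therefore has norm at most $g+\|P_{S'}(y-u)\|$ on $S'$, and at most a tenth of this on $S$. Thus
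$$0.99\,g\le\|P_Sz\|\le\|P_S(y-u)\|+\tfrac1{10}\big(g+\|P_{S'}(y-u)\|\big).$$
Subtract $g/10$ and multiply by $9$. ∎

## 4. The tree finds the ideal bandwidth

For $1\le w\le n$, let $W(i,w)=\{l:1\le l\le n,\ |l-i|<w\}$, and define
$$\omega(i,w)=\min_u\max_{l\in W(i,w)}|f_l-u(l)|,$$
the minimum being over polynomials. A local polynomial fit with bandwidth $w$ has bias $O(\omega(i,w))$ and standard deviation $O(\sigma/\sqrt w)$. An oracle would balance the two separately at each $i$.

**Theorem 2.** *Assume (1) and (2), and let $\tau\ge\tau_n$. On the event $\Omega$, which has probability at least $1-1/n$, for every $f$ and all $i$,*
$$|\hat f_i-f_i|\le C\min_{1\le w\le n}\big\{\omega(i,w)+\tau/\sqrt w\big\}.$$

To prove this, fix $i$. Let $w\le n$ be the largest integer with $\sqrt w\,\omega(i,w)\le\tau/20$; it exists because $\omega(i,1)=0$. If $w'>w$, then $\omega(i,w')\ge\omega(i,w+1)>\tau/(20\sqrt{2w})$. If $w'\le w$, then $\tau/\sqrt{w'}\ge\tau/\sqrt w$. So it suffices to show that $|\hat f_i-f_i|\le C\tau/\sqrt w$.

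Let $u$ attain $\omega(i,w)$. Then $\|f-u\|_{W(i,w)}\le\sqrt2\,\tau/20$, so on $\Omega$,
$$\|P_S(y-u)\|\le0.6\,\tau\qquad\text{for each interval }S\subset W(i,w).\tag{10}$$
Every interval that contains $i$ and has length at most $w$ lies in $W(i,w)$.

### 4.1. The cell is not too short

We claim that $T=T(i)$ has $|T|>w/M$. This is clear for the root. Otherwise $T$ has a significant parent $I$. Suppose $M|T|\le w$.

If $|I|\le M|T|$, then (10) applies to both children of $I$, and $\Gamma_I(y)^2\le2(0.6\tau)^2<\tau^2$. If $|I|>M|T|$, then Lemma 3 and (10) give $\Gamma_I(y)\le0.75\,\tau$. Both conclusions contradict significance.

### 4.2. The cell's fit is accurate

Put $v=\min(w,|T|)$, so that $v>w/M$. On the path from $T$ to $\{i\}$, let $I$ be the last node with $|I|\ge v$.

If $|I|=v$, set $S=I$. If $|I|>v$, then $I$ is insignificant and its child containing $i$ is shorter than $v$. In that case $i$ lies in an end segment $S$ of $I$ of length $v$. Either way, Lemma 1(i) and (10) give
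$$\|P_Iy-u\|_S\le\|P_S(y-P_Iy)\|+\|P_S(y-u)\|\le1.6\,\tau.$$
By [P1], $|(P_Iy)_i-u(i)|\le C\tau/\sqrt v$. By Lemma 2, $|\hat f_i-(P_Iy)_i|\le C\tau/\sqrt v$. Finally $|u(i)-f_i|\le\tau/\sqrt w$. Adding the three bounds proves Theorem 2. ∎

## 5. The tree matches the ideal partition

For $h\in\mathbb R^n$, let $K(h)$ be the least number of intervals in a partition on each piece of which $h$ is a polynomial.

**Theorem 3.** *Assume (1) and (2), and let $\tau\ge\tau_n$. For every $f\in\mathbb R^n$,*
$$E\|\hat f-f\|^2\le C\min_h\big\{\|f-h\|^2+\tau^2K(h)\big\}.$$

With $\tau=\tau_n$ the price is $C\sigma^2\log n$ per piece, with no condition on the spacing of the knots or the size of the jumps. Penalized least squares over all partitions has a bound of the same order [Birgé and Massart (2001)].

No estimator can improve this order. Vectors with at most $K$ pieces include all those with at most $(K-1)/2$ nonzero entries. In white noise the minimax risk over the latter is at least $c\sigma^2K\log n$ for $3\le K\le\sqrt n$ [Donoho and Johnstone (1994b); Birgé and Massart (2001)].

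Summing the bound of Theorem 2 near a knot would cost $\log^2n$, so a separate argument is needed. It has three steps.

1. Divide the loss between deleted splits and retained cells (Section 5.1).
2. Show that the deleted splits fall into at most $2K$ chains, each costing $O(\tau^2)$ beyond the approximation error (Section 5.2).
3. Show that each cell either is paid for by the approximation error or lies near a knot relative to its length (Section 5.3).

### 5.1. Bias and variance

For a cell $T$, let $X_T=\{i:T(i)=T\}$. These sets are disjoint and cover $\{1,\dots,n\}$. Let $\mathcal D_T$ be the set of insignificant nodes whose smallest enclosing cell is $T$. By (3), $f-P_Tf=\sum_{I\in\mathcal D_T}Q_If$ on $X_T$. Orthogonality then gives
$$\|\hat f-f\|^2\le2\mathcal B+2\mathcal V,\qquad \mathcal B=\sum_{I\text{ insignificant}}\|Q_If\|^2,\qquad\mathcal V=\sum_{\text{cells }T}\|P_T\xi\|^2_{X_T}.\tag{11}$$

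Fix a nonrandom $h$, with a partition into $K=K(h)$ pieces, and put $e=f-h$. Call $b$ a *knot* if $b$ and $b+1$ lie in different pieces. It is a knot *of $I$* if both lie in $I$. A node is *active* if it has a knot.

If $I$ is an inactive internal node, then $Q_If=Q_Ie$. Hence
$$\sum_{I\text{ inactive}}\|Q_If\|^2\le\|e\|^2.\tag{12}$$
Call an inactive child of an active node an *offcut*. Descendants of inactive nodes are inactive, so distinct offcuts are disjoint.

We work on $\Omega$ until the last step.

### 5.2. Deleted splits

The nodes with a given nonempty set of knots form a *chain* of consecutive nodes $I_1\supset\dots\supset I_m=D$. Any two such sets of knots are nested or disjoint, so there are at most $2K$ chains.

On the left and right components of $I_1\setminus D$, the vector $h$ agrees with polynomials $h_L$ and $h_R$. The set $I_1\setminus D$ is a union of offcuts, and these sets are disjoint for different chains.

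**Lemma 4.** *On $\Omega$, the sum of $\|Q_If\|^2$ over the insignificant nodes of a chain is at most $C(\tau^2+\|e\|^2_{I_1\setminus D})$.*

*Proof.* By (7), every insignificant node has $\Gamma_I(f)\le2\tau$. In particular any single node, such as $D$, contributes at most $4\tau^2$.

Take $I=I_a\supset I'=I_b$, and let $L$ and $R$ be the left and right components of $I\setminus I'$, possibly empty. Let $U$ be the sum of $P_{I'}f$ and of $P_Sf$ over the offcuts $S\subset L\cup R$. Then
$$\|U-h_L\|_L\le\|e\|_L,\qquad\|U-h_R\|_R\le\|e\|_R.$$
Let $\Pi$ project onto the piecewise polynomials for the partition $(L,I',R)$ of $I$, or for a coarser partition. Since $\Pi U=\Pi f$,
$$\sum_{a\le j<b}\|Q_{I_j}f\|^2=\|U-P_If\|^2=\|U-\Pi U\|^2+\|\Pi f-P_If\|^2.\tag{13}$$

Call $I_j$ *early* if some component of $I_j\setminus D$ has length at least $\max(|D|,k)$, and *late* otherwise. The early nodes precede the late ones. We bound each kind, assuming it has an insignificant member.

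*Early nodes.* Let $I$ and $I'$ be the first and last insignificant early nodes. By symmetry, suppose the longer component $R'$ of $I'\setminus D$ is on the right. It is an end segment of $I'$, and $|R'|\ge\max(k,|I'|/3)$. Lemma 1(i) gives $\|P_{I'}f-h_R\|_{R'}\le2\tau+\|e\|_{R'}$. By [P2],
$$\|P_{I'}f-h_R\|_{I'}^2\le c_k(2\tau+\|e\|_{R'})^2.$$
Use (13) with the partition $(L,\,I'\cup R)$. The vector equal to $h_L$ on $L$ and $h_R$ on $I'\cup R$ lies in the range of $\Pi$. Therefore
$$\|U-\Pi U\|^2\le\|e\|^2_{L\cup R}+c_k(2\tau+\|e\|_{R'})^2.$$
Also $\|\Pi f-P_If\|\le\Gamma_I(f)\le2\tau$. The node $I'$ itself adds at most $4\tau^2$.

*Late nodes.* Let $I$ be the first insignificant late node, and take $I'=D$. Either $|D|\ge|I|/3$ or $|I|<3k$. Use (13) with the partition $(L,D,R)$. The first term is at most $\|e\|_{L\cup R}^2$. With $z=f-P_If$, the second equals $\|P_Lz\|^2+\|P_Dz\|^2+\|P_Rz\|^2$. This is at most $C\tau^2$ by Lemma 1. ∎

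Summing over chains and adding (12), we obtain
$$\mathcal B\le C(\|e\|^2+K\tau^2).\tag{14}$$

### 5.3. Retained cells

For a knot $b$ and $0\le j\le\log_2n$, let $W_{b,j}$ be the set of design indices in $(b-2^{j+1},\,b+2^{j+1}]$. Put
$$Z_{b,j}=\max\{\|P_T\xi\|^2:\ T\subset W_{b,j}\text{ an interval},\ |T|\ge2^j/M\},\qquad Z=\sum_{b,j}Z_{b,j}.$$
These variables do not involve the tree. The following bound is proved in the Appendix.

**Lemma 5.** $EZ_{b,j}\le C\sigma^2$.

The root contributes at most $\nu^2\le\tau^2$ to $\mathcal V$. The other cells are of three kinds.

*Active cells.* Assign to $T$ one of its knots $b$ and the index $j=\lfloor\log_2|T|\rfloor$. Then $T\subset W_{b,j}$, and [P1] gives
$$\|P_T\xi\|_{X_T}^2\le c_k2^{-j}|X_T|\,Z_{b,j}.$$
The sets $X_T$ are disjoint and $|W_{b,j}|\le2^{j+2}$. So these cells contribute at most $4c_kZ$.

*Cells with an inactive parent $I$.* The parent is significant, so (7) gives $\|Q_If\|>\tau/4$. By (12) there are at most $16\|e\|^2/\tau^2$ such parents. Their children contribute at most $8\|e\|^2$.

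*Cells that are offcuts.* Let $T$ be one, with parent $I$, and let $J$ be the piece of $h$ containing $T$. Then $J\cap I$ is an end segment of $I$ that contains $T$, and its inner boundary is a knot $b$. Put $\ell=|J\cap I|$.

Suppose first that $M|T|>\ell$. With $j=\lfloor\log_2\ell\rfloor$, we have $T\subset W_{b,j}$ and $|T|>2^j/M$. Offcuts are disjoint, so at most $4M$ of them share a pair $(b,j)$. They contribute at most $4MZ$.

Suppose next that $M|T|\le\ell$. Apply Lemma 3 with $S=T$ and with $u$ the polynomial of $h$ on $J$. The longer segment $T'$ lies in $J$, so $y-u=e+\xi$ there. As $I$ is significant and $\nu\le\tau/2$,
$$3\tau<9\|P_Te\|+\|P_{T'}e\|.$$
Let $e_i^*$ be the largest average of $|e|$ over intervals containing $i$. By [P1], $\|P_Se\|\le(c_k|S|)^{1/2}e_i^*$ whenever $i\in S$. Hence $\tau^2\le C|T|(e_i^*)^2$ for every $i\in T$, and averaging over $T$ gives
$$\|P_T\xi\|^2\le\tau^2\le C\|e^*\|_T^2.$$
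By disjointness and the Hardy–Littlewood maximal inequality on $\ell^2$, these cells contribute at most $C\|e^*\|^2\le C\|e\|^2$.

Altogether $\mathcal V\le C(\tau^2+\|e\|^2+Z)$ on $\Omega$. Lemma 5 gives $EZ\le CK\sigma^2\log n\le CK\tau^2$. Combine this with (11) and (14), and use (9) on $\Omega^c$. This proves Theorem 3. ∎

## 6. Rates over Besov and Triebel classes

We now prove Theorem 1. Constants may depend on $\mathcal F,\sigma,k$ and $s$, and we may assume that $n$ is large.

Write $\|x\|_{p,n}=(n^{-1}\sum_i|x_i|^p)^{1/p}$, with the usual meaning for $p=\infty$. Let $\bar\omega_m(i,w)$ be the uniform distance, on $\{t\in[0,1]:|t-t_i|\le w/n\}$, from $f$ to the polynomials of degree less than $m$. Then $\omega\le\bar\omega_m$ for $m\le k$.

Use a wavelet basis on $[0,1]$ with at least $\lfloor\alpha\rfloor+1$ continuous derivatives. On both Besov and Triebel balls, the vector $\theta_l$ of coefficients at level $l$ satisfies
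$$\|\theta_l\|_{\ell^p}\le C2^{-l(\alpha+1/2-1/p)}.\tag{15}$$
The next lemma is proved in the Appendix.

**Lemma 6.** *Suppose (15) holds with $1/p<\alpha<m$, and the wavelets have $m$ continuous derivatives. Then $\|\bar\omega_m(\cdot,w)\|_{p,n}\le C(w/n)^\alpha$ for $1\le w\le n$.*

Put $\beta=\alpha-1/p$. Condition (15) persists when $(\alpha,p)$ is replaced by $(\alpha',p')$ with $p'\ge p$ and $\alpha'\le\beta+1/p'$. Applying Lemma 6 to $(\alpha,p)$ and to $(\beta,\infty)$ gives
$$\|\omega(\cdot,w)\|_{p,n}\le C(w/n)^\alpha,\qquad\max_i\omega(i,w)\le C(w/n)^\beta.\tag{16}$$
For bounded variation, (16) holds with $\alpha=p=1$, since $\omega$ is at most the variation over the window. A Gaussian bump of height one has variation two, so this also covers the bump algebra.

Let $d_i$ be the minimum in Theorem 2, and set
$$\varepsilon=\tau/\sqrt n,\qquad\delta=\varepsilon^{2\alpha/(2\alpha+1)},\qquad\delta_\infty=\varepsilon^{2\beta/(2\beta+1)},\qquad s_0=(2\alpha+1)p.$$
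The choice $w=\lceil\tau^2/\delta_\infty^2\rceil$ gives $\max_id_i\le C\delta_\infty$. This settles the design-point error when $p=\infty$ or $s=\infty$.

Otherwise, for $\delta\le x\le C\delta_\infty$, choose $w=\lceil\tau^2/x^2\rceil$. Markov's inequality and (16) give
$$n^{-1}\#\{i:d_i>2x\}\le Cx^{-p}(\varepsilon/x)^{2\alpha p}=C(\delta/x)^{s_0}.$$
Integrating this tail bound,
$$\|d\|_{s,n}^s\le C\begin{cases}\delta^s,&s<s_0,\\ \delta^s\log n,&s=s_0,\\ \delta^{s_0}\delta_\infty^{s-s_0}=\varepsilon^{(2\beta s+2)/(2\beta+1)},&s>s_0.\end{cases}$$
Together with (9), this is the bound of Theorem 1 for the norm $\|\cdot\|_{s,n}$.

It remains to bound the $L^s$ distance between $f$ and the step function with values $f(t_i)$. For bounded variation it is at most $Cn^{-1/s}\le Cn^{-r/2}$. For the other classes, put $p'=\max(p,s,2)$ and $\alpha'=\min(3/4,\beta+1/p')$. Then $1/p'<\alpha'<1$ and $2\alpha'\ge r$. Lemma 6 with $m=w=1$ bounds the distance by $Cn^{-\alpha'}$. ∎

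## 7. Stopping and subtree pruning are not minimax

There are two customary ways of limiting a tree. *Forward stopping* makes a node a leaf as soon as its best split is insignificant. *Subtree pruning* selects a rooted subtree in which each node has two children or none, and reports the average of the data on each leaf. Cost-complexity pruning is of the second kind.

**Theorem 4.** *Let $k=1$, let the noise be white, and let $0<\alpha\le1$. There are functions $f_n$ with $|f_n(t)-f_n(t')|\le|t-t'|^\alpha$, and a constant $c>0$, such that the following hold.*

(a) *With probability tending to one, forward stopping at any $\tau\ge\tau_n$ has squared $L^2$ error at least $cn^{-\alpha/(\alpha+1)}$.*

(b) *For large $n$, with probability at least $c$, every pruned subtree has squared $L^\infty$ error at least $cn^{-\alpha/(\alpha+1)}$.*

On the same class, Theorem 2 gives the estimator (4) the rate $(\log n/n)^{2\alpha/(2\alpha+1)}$ for both losses. Part (b) holds even if the subtree is chosen with knowledge of $f_n$.

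*Proof.* Let $g_m$ be the triangular wave of period $4m$ with values $0,m,0,-m,0$ at $0,m,2m,3m,4m$. Its sum over any run of consecutive integers is at most $m^2$ in absolute value. Take
$$m=\lfloor n^{(2\alpha+1)/(2\alpha+2)}\rfloor,\qquad H=\tfrac12(m/n)^\alpha\asymp n^{-\alpha/(2\alpha+2)}.$$
Let $f_n(t)=Hg_m(nt-i_0)/m$ on a run of whole periods that starts at $i_0/n$, lies in $[1/3,2/3]$ and has length at least $1/4$. Let $f_n=0$ elsewhere. This function obeys the Hölder condition. Its distance from the constants is at least $cH$ in both norms.

The partial sums of the sampled $f_n$ vanish outside the middle third and are at most $mH$ inside it. At the root, therefore, $Q_{I,S}f_n=0$ for cuts outside the middle third. For the other cuts, $\|Q_{I,S}f_n\|\le3mH/\sqrt n=O(1)$. By (7), the root is insignificant on $\Omega$ for large $n$, and forward stopping returns a constant. This proves (a).

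For (b), the maximum of $\|Q_{I,S}\xi\|$ over root cuts in the middle third is $O_P(1)$, by Kolmogorov's inequality. The maximum over all root cuts tends to infinity in probability, by the law of the iterated logarithm. With probability tending to one, $y$ and $\xi$ therefore have the same root split.

Cattaneo, Klusowski and Tian (2022) showed that the root split index $\hat\imath$ for pure noise satisfies
$$\liminf_n\Pr\{n^a\le\hat\imath\le n^b\}>0\qquad\text{for }0<a<b<1.$$
Take $b=\alpha/(\alpha+1)$ and $S=\{1,\dots,\hat\imath\}$. Write $\bar\xi_S$ and $\bar\xi$ for the averages of the noise over $S$ and over all indices. On this event, for large $n$,
$$\Gamma_I(\xi)^2\le2|S|(\bar\xi_S-\bar\xi)^2.$$
Since $\bar\xi=O_P(n^{-1/2})$, we have $|\bar\xi_S|\ge n^{-b/2}$ outside a further event of vanishing probability.

A subtree that splits the root partitions $S$ into leaves. One of them has an average of at least $n^{-b/2}$ in absolute value, whereas $f_n=0$ there. A subtree that does not split the root has error at least $H$. ∎

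Subtree pruning must keep every noise-driven end cut that precedes a discovery. Rule (4) keeps the discovery and lets the end cuts revert to an ancestor's fit.

## 8. Two dimensions are different

On an $N\times N$ grid, with $n=N^2$, the greedy tree chooses the best horizontal or vertical cut of each rectangle. Rule (4) still makes sense. The minimax mean squared error for Lipschitz functions is of order $n^{-1/2}$.

**Theorem 5.** *On this grid, let $k=1$ and $\tau=\tau_n$, and assume (2). There are functions $f_n$ with Lipschitz constant $\sqrt2$ such that, for large $n$, with probability at least $1-1/n$,*
$$n^{-1}\|\hat f-f_n\|^2\ge c(\log n/n)^{4/9}.$$

*Proof.* There are at most $n^2$ rectangles, so (6) and (7) hold with rectangles in place of intervals. We work on $\Omega$. Put
$$u_0=(\tau^2N)^{1/3},\qquad m=\lfloor(Nu_0^2)^{1/3}/10\rfloor,\qquad f_n(a/N,b/N)=(a+g_m(b))/N.$$
A sum of $\ell$ consecutive values of $g_m$ is at most $\min(\ell m,m^2)\le m^{3/2}\ell^{1/2}$ in absolute value.

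Consider a rectangle of width $u$ and height $v$, and put $x=u/u_0$. A horizontal cut has
$$\|Qf_n\|^2\le2um^3/N^2\le0.002\,x\tau^2.$$
A vertical cut into widths $u_1,u_2$ has
$$\|Qf_n\|^2=\tau^2\,\frac vN\,\frac{uu_1u_2}{4u_0^3}.$$
Noise changes each norm by at most $\tau/\sqrt2$.

Suppose $v=N$ and $x\ge10$. The central vertical cut has $\|Qf_n\|^2\ge x^3\tau^2/20$. The greedy cut therefore has $\|Qf_n\|\ge x^{3/2}\tau/6$. So it is vertical and significant, and $\min(u_1,u_2)\ge u/9\ge u_0$.

Suppose $x<10$. Then no horizontal cut is significant. A significant vertical cut has $\|Qf_n\|\ge\tau/4$, which forces $v\min(u_1,u_2)\ge Nu_0/400$.

It follows that every $T(i)$ has width less than $10u_0$ and at least $Nu_0/400$ points. Its height is thus at least $N/4000$. Bounding separately the averages of the trend, the wave and the noise,
$$|\hat f(a/N,b/N)-a/N|\le C\big(u_0/N+m^2/N^2+\tau/\sqrt{Nu_0}\big).$$
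Now $\tau/\sqrt{Nu_0}=u_0/N$ and $m/N\asymp(u_0/N)^{2/3}\to0$. The right side is therefore $o(m/N)$, and the estimate misses the wave. Its mean squared error is at least $c(m/N)^2\asymp(\tau^2/n)^{4/9}$. ∎

## 9. Discussion

### 9.1. Refinements

**9.1.1. Design and noise.** For $k=1$ the tree depends only on the order of the design points. Theorems 2 and 3 then hold for any distinct points, with windows measured in ranks. Condition (2) allows dependent errors. It also covers independent binary responses, with $\sigma=1/2$, and for these the splitting rule with $k=1$ is the Gini rule.

**9.1.2. What is not proved.** For $s<(2\alpha+1)p$, Theorem 1 exceeds the minimax rate by a logarithmic factor. For $s=2$, the class-dependent thresholds of [DJ98] avoid this factor. We also do not determine the $L^2$ risk of cost-complexity pruning. Theorem 4(b) concerns sup norm only, and the method of this paper gives no bound on the number of noise-driven cuts that a subtree must retain.

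### 9.2. Relation to other work

The comparison of estimators with oracles for bandwidths and partitions is due to Donoho and Johnstone (1994a). Donoho (1997) proved near-minimaxity for globally optimized dyadic trees. Chatterjee and Goswami (2021) and Xu, Ghosh and Tan (2026) treat other optimized trees. These results are multivariate, but they do not concern greedy growth.

For greedy trees, Gey and Nédélec (2005) compare pruning with the best subtree of the tree that was grown. Klusowski and Tian (2024) obtain a rate logarithmic in $n$ for additive models of bounded variation. Chi, Vossler, Fan and Lv (2022) and Mazumder and Wang (2023) obtain polynomial rates under a sufficient impurity decrease condition. Vu and Watson (2026) obtain near-minimax rates under a spectral gain condition. Xu, Cai and Tan (2026) study spatial adaptation under forward stopping rules. Theorem 4(a) shows that stopping at a noise-level threshold needs more than smoothness to be near-minimax. We know of no earlier near-minimax bound for an unconstrained greedy tree over a full Hölder, Besov or bounded variation ball, even in one dimension.

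End-cut preference was noted by Breiman et al. (1984). Cattaneo, Klusowski and Tian (2022) showed that it can destroy polynomial rates of uniform convergence, and Theorem 4(b) builds on their result. Theorem 2 shows that in one dimension the same tree yields the optimal uniform rate when it is read by rule (4).

The closest procedure is the unbalanced Haar method of Fryzlewicz (2007). It grows a full top-down tree and thresholds its contrasts, and its analysis restricts the imbalance of the splits. Deleting along each path separately recalls the Context algorithm of Rissanen (1983).

Rule (4) is also a relative of Lepski's bandwidth selector. The form of Theorem 2, and the passage from it to $L^s$ rates, follow Lepski, Mammen and Spokoiny (1997) and Goldenshluger and Nemirovski (1997). In those papers the windows are fixed in advance and compared directly. Here the data choose the windows, and Lemmas 2–4 show that the greedy search has already made the necessary comparisons.

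## Appendix

**Verification of [P1] and [P2].** For $m\ge k$, the expression $(m^{-1}\sum_{l=1}^mu(l/m)^2)^{1/2}$ is a norm on the polynomials. As $m\to\infty$ these norms converge to the $L^2[0,1]$ norm, uniformly on the unit sphere of this finite-dimensional space. They are therefore equivalent to the sup norm on $[-3,3]$, with constants independent of $m$. An affine change of variable gives [P2], and [P1] for $|T|\ge k$. For $|T|<k$, [P1] holds with $c_k=k$. ∎

**Proof of Lemma 5.** An interval $T\subset W_{b,j}$ is a disjoint union of dyadic blocks $B=(a2^l,(a+1)2^l]$, with at most two of each length and $l\le j+2$. Suppose $|T|\ge2^j/M$, and let $u$ be a polynomial with $\|u\|_T=1$. By [P1], $\|u\|_B^2\le c_kM2^{l-j}$. Since $\langle\xi,u\rangle_T\le\sum_B\|P_B\xi\|\,\|u\|_B$,
$$Z_{b,j}^{1/2}\le C\sum_{l=0}^{j+2}2^{(l-j)/2}\max_{B\subset W_{b,j},\,|B|=2^l}\|P_B\xi\|.$$
The maximum is over at most $2^{j+2-l}$ blocks. By (5), its root mean square is at most $C\sigma(j+3-l)^{1/2}$. Minkowski's inequality completes the proof. ∎

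**Proof of Lemma 6.** Write $f=\sum_lf^{(l)}$ by wavelet levels, with the scaling functions included in the first level. Put $\eta=w/n$. Let $\theta^*_{l,i}$ be the largest absolute coefficient among the level-$l$ basis functions whose support meets $[t_i-\eta,t_i+\eta]$.

The supports at one level have bounded overlap. Approximating $f^{(l)}$ by a Taylor polynomial or by zero shows that its contribution to $\bar\omega_m(i,w)$ is at most
$$C\min\{1,(2^l\eta)^m\}\,2^{l/2}\theta^*_{l,i}.$$
Since $n\eta\ge1$, each support meets at most $Cn\max(\eta,2^{-l})$ of the windows. Hence
$$\|\theta^*_{l,\cdot}\|_{p,n}\le C\max(\eta,2^{-l})^{1/p}\|\theta_l\|_{\ell^p}.$$
By (15),
$$\|\bar\omega_m(\cdot,w)\|_{p,n}\le C\sum_{2^l\eta\le1}\eta^m2^{l(m-\alpha)}+C\sum_{2^l\eta>1}\eta^{1/p}2^{-l(\alpha-1/p)}\le C\eta^\alpha.\qquad∎$$

## References

Birgé, L. and Massart, P. (2001). Gaussian model selection. *J. Eur. Math. Soc.* **3** 203–268.

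Breiman, L., Friedman, J., Olshen, R. and Stone, C. (1984). *Classification and Regression Trees.* Wadsworth, Belmont, CA.

Cattaneo, M. D., Klusowski, J. M. and Tian, P. M. (2022). On the pointwise behavior of recursive partitioning and its implications for heterogeneous causal effect estimation. arXiv:2211.10805.

Chatterjee, S. and Goswami, S. (2021). Adaptive estimation of multivariate piecewise polynomials and bounded variation functions by optimal decision trees. *Ann. Statist.* **49** 2531–2551.

Chi, C.-M., Vossler, P., Fan, Y. and Lv, J. (2022). Asymptotic properties of high-dimensional random forests. *Ann. Statist.* **50** 3415–3438.

Donoho, D. L. (1997). CART and best-ortho-basis: a connection. *Ann. Statist.* **25** 1870–1911.

Donoho, D. L. and Johnstone, I. M. (1994a). Ideal spatial adaptation by wavelet shrinkage. *Biometrika* **81** 425–455.

Donoho, D. L. and Johnstone, I. M. (1994b). Minimax risk over $l_p$-balls for $l_q$-error. *Probab. Theory Related Fields* **99** 277–303.

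Donoho, D. L. and Johnstone, I. M. (1998). Minimax estimation via wavelet shrinkage. *Ann. Statist.* **26** 879–921.

Donoho, D. L., Johnstone, I. M., Kerkyacharian, G. and Picard, D. (1995). Wavelet shrinkage: asymptopia? *J. Roy. Statist. Soc. Ser. B* **57** 301–369.

Fryzlewicz, P. (2007). Unbalanced Haar technique for nonparametric function estimation. *J. Amer. Statist. Assoc.* **102** 1318–1327.

Gey, S. and Nédélec, E. (2005). Model selection for CART regression trees. *IEEE Trans. Inform. Theory* **51** 658–670.

Goldenshluger, A. and Nemirovski, A. (1997). On spatially adaptive estimation of nonparametric regression. *Math. Methods Statist.* **6** 135–170.

Hsu, D., Kakade, S. M. and Zhang, T. (2012). A tail inequality for quadratic forms of subgaussian random vectors. *Electron. Commun. Probab.* **17**, no. 52.

Klusowski, J. M. and Tian, P. M. (2024). Large scale prediction with decision trees. *J. Amer. Statist. Assoc.* **119** 525–537.

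Lepski, O., Mammen, E. and Spokoiny, V. (1997). Optimal spatial adaptation to inhomogeneous smoothness: an approach based on kernel estimates with variable bandwidth selectors. *Ann. Statist.* **25** 929–947.

Mazumder, R. and Wang, H. (2023). On the convergence of CART under sufficient impurity decrease condition. *Advances in Neural Information Processing Systems* **36**.

Nemirovskii, A. (1985). Nonparametric estimation of smooth regression functions. *Soviet J. Comput. Systems Sci.* **23** 1–11.

Rissanen, J. (1983). A universal data compression system. *IEEE Trans. Inform. Theory* **29** 656–664.

Stone, C. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* **10** 1040–1053.

Vu, B. D. and Watson, D. S. (2026). Minimax rates and spectral distillation for tree ensembles. arXiv:2605.11841.

Xu, Z., Cai, Y. and Tan, Y. S. (2026). On stopping rules and spatial adaptation for CART. arXiv:2608.15649.

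Xu, Z., Ghosh, S. and Tan, Y. S. (2026). On the statistical optimality of optimal decision trees. arXiv:2603.05340.
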